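# A Short Proof of the Maxflow Decomposition for Battery Placement in a Power Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main result of Sun, Wei and Yi on one battery of unlimited capacity in a lossless DC grid. Generation costs are linear, equal across buses and distinct across periods, and every bus can cover its own demand. Their result expresses the optimal charging profile, its adjustment period and the optimal cost through single-period maximum flows. We prove all three statements together by writing the cost as a linear function on a box whose coefficients change sign once. The proof uses no duality theorem, KKT system or exchange argument. We then derive their cost formula for trees with uniform line capacities below demand. For unit-admittance grids with line capacities below demand and enough spare generation, we show that their locality condition holds exactly when the weighted-degree cost formula does. Their stronger assertion, that both maximum flows then equal the weighted degree in every period, fails on a three-bus example.

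*Index Terms:* battery placement, DC power flow, continuous knapsack, weighted degree.

## I. Introduction

A battery lowers the cost of running a power grid by moving generation from expensive periods to cheap ones. Even when its capacity is unlimited, the energy it can move is restricted by the surrounding lines and generators. Its value therefore depends on where it is installed.

Several theoretical works describe this dependence. Thrampoulidis et al. [2] showed that storage need not be assigned to generation-only buses attached by a single line. Tang and Low [3] studied loss-minimizing placement on a continuous tree. Bose and Bitar [4] examined the marginal value of networked storage.

Sun, Wei and Yi [1] solved the dispatch problem for one unlimited battery under spatially homogeneous costs. Their main result, Theorems 2 and 3 of [1], is the *Maxflow decomposition*. It says that the optimal control is bang-bang, and that the maximum flows into and out of the battery bus determine both the switching period and the cost. They first establish strict positivity of these flows, then the shape of the optimal control, and then the switching period and the cost. A separate analysis of nodal prices relates the flows to the weighted degree.

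The device behind our proof is classical. Dantzig [5] solved the continuous knapsack problem by a threshold rule, and Everett [6] certified optimality by adding a multiple of a constraint to the objective. Closest to our setting, Cruise, Gibbens and Zachary [7] certify the optimal control of a single store by a recursively constructed sequence of reference prices. They observe that this sequence is constant when capacity is unlimited. We borrow the constant reference price. Here it can be written down in advance, so no construction or complementary slackness condition is needed.

Our contributions are as follows.

- We prove Theorems 2 and 3 of [1] under their original assumptions, including uniqueness of the profile, from one identity. Strict positivity of the flows is not needed.
- Under the assumptions of [1, Theorem 5], we replace the analysis of nodal prices by a second application of the main theorem. This gives an exact criterion for the weighted-degree cost formula. We also show that the all-periods conclusion of that theorem is false as stated, and give conditions that restore it.
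- We derive the cost formula of [1, Theorem 7] for trees with uniform line capacities below demand, without recursion.

The detailed proofs in [1] are deferred to an appendix that was not available to us, and we know of no later proof. Our comparison is therefore with the route and proof sketch in its main text. No result of [1] is used in our proofs.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $e_b$ is the $b$-th coordinate vector.

Section II presents the model and the main theorem with its complete proof. Section III gives the consequences for network topology, and Section IV concludes. The proofs of those consequences and the counterexample are in the appendix.

## II. Model

### A. DC Power Flow

We use the model of [1]. The grid is a connected simple graph $G=(N,E)$ with $n$ buses, $m$ lines and positive line capacities $f\in\mathbb R^m$. In period $t\in\{1,\dots,T\}$, the demand is $d_t\ge0$ and the generation satisfies $0\le g_t\le\tilde g_t$. The next two assumptions hold throughout.

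**Assumption 1** (Homogeneous cost). In period $t$, all buses have the same unit cost $c(t)>0$. These $T$ costs are distinct.

**Assumption 2** (Sufficient generation capacity). $\tilde g_{i,t}>d_{i,t}$ for all $i$ and $t$.

Let $K\in\mathbb R^{m\times n}$ be the oriented incidence matrix, so that $K\mathbf 1=0$. Let $A$ be $K$ with its rows scaled by the positive line admittances, and let $B=K'A$. Phase angles $\theta$ produce line flows $y=A\theta$ and injections $B\theta=K'y$. The admissible flows form the set

$$Y_{\rm dc}=\{A\theta:\ \theta\in\mathbb R^n,\ -f\le A\theta\le f\}.$$

In this section, $Y\subset\mathbb R^m$ may be any compact convex set containing $0$. The model of [1] is the case $Y=Y_{\rm dc}$.

### B. Battery Dynamic

Fix the battery bus $b$. Let $u_t\in\mathbb R$ be the energy discharged in period $t$, with negative values meaning charging. Cyclic operation requires $\sum_tu_t=0$. The capacity is unlimited and the initial charge is free, so an initial charge of $\sum_t|u_t|$ keeps the stored energy nonnegative. No other battery constraint is needed.

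### C. Multi-period Economic Dispatch

The feasible operating points in period $t$ form the set

$$W_t=\{(g,u,y):\ g+ue_b-d_t=K'y,\ \ y\in Y,\ \ 0\le g\le\tilde g_t\}.$$

It is compact and convex, and it contains $(d_t,0,0)$. An optimal placement is a bus minimizing

$$J(b)=\min\Big\{\sum_t c(t)\mathbf 1'g_t:\ (g_t,u_t,y_t)\in W_t\ \ \forall t,\quad \sum_tu_t=0\Big\}.\tag{P}$$

The order of the periods plays no role in (P), so we relabel them to have

$$c(1)<c(2)<\dots<c(T).$$

Our period $i$ is thus the period $t^{(i)}$ of [1]. The cost without a battery is $\mathrm{opt}^0=\sum_tc(t)\mathbf 1'd_t$.

### D. Maxflow Decomposition

**Definition 1** (Maximum inflow and outflow). Let $q=\sum_{i\ne b}(g_i-d_{i,t})$ be the net flow into $b$. Set

$$F^{\rm in}_{b,t}=\max_{W_t}q,\qquad F^{\rm out}_{b,t}=\max_{W_t}(-q).$$

The associated charging and discharging limits are

$$a_t=F^{\rm in}_{b,t}+\tilde g_{b,t}-d_{b,t},\qquad h_t=F^{\rm out}_{b,t}+d_{b,t}.$$

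The following range is noted in [1]. We include its proof.

**Lemma 1.** *The values of $u$ on $W_t$ form exactly the interval $[-a_t,h_t]$, which contains $0$.*

*Proof.* Adding the balance equations gives $u=d_{b,t}-g_b-q$. By convexity, $q$ takes exactly the values in $[-F^{\rm out}_{b,t},F^{\rm in}_{b,t}]$. The balance equations involve $g_b$ and $u$ only through their sum. Hence $g_b$ can be moved anywhere in $[0,\tilde g_{b,t}]$, with $u$ compensating and $q$ unchanged. This gives the interval. It contains $0$ because $(d_t,0,0)\in W_t$. ∎

Charging fully in the $j$ cheapest periods and discharging fully in the others would leave the surplus

$$S_j=\sum_{t\le j}a_t-\sum_{t>j}h_t=\sum_{t\le j}\big(\tilde g_{b,t}+F^{\rm in}_{b,t}\big)-\sum_{t>j}F^{\rm out}_{b,t}-\sum_td_{b,t}.$$

Since $a_t,h_t\ge0$, this sequence is nondecreasing and $S_0\le0\le S_T$. Define

$$k=\min\{j\ge1:\ S_j\ge0\}.\tag{1}$$

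Thus $k=1$ if $S_1\ge0$, $k=j$ if $S_{j-1}<0\le S_j$, and $k=T$ if $S_{T-1}<0$. This is precisely the lexicographic rule of [1, Theorem 3].

**Theorem 1** (Theorems 2 and 3 of [1]). *Under Assumptions 1 and 2, problem (P) has an optimal solution, and every optimal solution has the charging profile*

$$u^*_t=\begin{cases}-a_t,&t<k,\\[2pt] \sum_{s<k}a_s-\sum_{s>k}h_s,&t=k,\\[2pt] h_t,&t>k.\end{cases}\tag{2}$$

*The optimal cost is*

$$J(b)=\mathrm{opt}^0-\sum_ta_t\big(c(k)-c(t)\big)^+-\sum_th_t\big(c(k)-c(t)\big)^-.\tag{3}$$

*Unless all $h_t$ vanish, $-a_k\le u_k^*<h_k$, and $k$ is the adjustment period $\max\{t:u_t^*<h_t\}$.*

*Proof.* By Lemma 1, the feasible profiles are the points of the box $\prod_t[-a_t,h_t]$ with $\sum_tu_t=0$. Adding the balance equations gives $\mathbf 1'g_t=\mathbf 1'd_t-u_t$. Every feasible solution therefore has cost

$$\mathrm{opt}^0-\sum_tc(t)u_t=\mathrm{opt}^0+\sum_t\big(c(k)-c(t)\big)u_t.\tag{4}$$

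Minimize the right side over the whole box. The coefficient of $u_t$ is positive for $t<k$, zero for $t=k$, and negative for $t>k$. So the minimum is the right side of (3), attained exactly when $u_t=u_t^*$ for all $t\ne k$.

The only vector with these coordinates and sum zero is $u^*$. It lies in the box because

$$u_k^*+a_k=S_k\ge0,\qquad u_k^*-h_k=S_{k-1}\le0.$$

This proves (2) and (3). The last inequality is strict when $k>1$, by (1). For $k=1$ it is strict unless all $h_t$ vanish, since $S_0=-\sum_th_t$. This proves the final assertion. ∎

Intuitively, the battery returns all the energy it takes, so all prices may be measured relative to $c(k)$. The adjustment period then costs nothing and absorbs the imbalance, while each other period is optimized separately.

**Remark 1.** The proviso on $h_t$ loses nothing. If all $h_t$ vanish, the only feasible profile is $u=0$, and the set by which [1] defines the adjustment period is empty. If costs are tied, the same proof shows that (2) is optimal and (3) holds for any ordering of the ties. Only uniqueness can fail.

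## III. Theoretical Analysis

From now on, (P), $J(b)$ and the maximum flows refer to $Y=Y_{\rm dc}$. Let $\mathcal N(i)$ be the set of neighbors of bus $i$, and let $w_i=\sum_{j\in\mathcal N(i)}f_{ij}$ be its weighted degree.

### A. Sufficiently Large Generation Capacity

The weighted-degree theorem of [1] uses three further assumptions.

**Assumption 3** (Limited transmission). $f_{ij}<\min\{d_{i,t},d_{j,t}\}$ for every line $(i,j)$ and every $t$.

**Assumption 4** (Spare generation). $\tilde g_{j,t}\ge d_{j,t}+f_{ij}$ for all adjacent $i,j$ and every $t$.

**Assumption 5** (Unit admittance). $A=K$.

It also uses a condition on multipliers. Written in phase angles, (P) is a linear program with Lagrangian

$$\begin{aligned}\sum_t\Big[&c(t)\mathbf 1'g_t+\lambda_t'(B\theta_t-g_t-u_te_b+d_t)+\eta u_t\\&+\overline\mu_t'(A\theta_t-f)-\underline\mu_t'(A\theta_t+f)+\overline\beta_t'(g_t-\tilde g_t)-\underline\beta_t'g_t\Big].\end{aligned}\tag{5}$$

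The *locality condition* of [1] is that some KKT solution satisfies

$$A\lambda_t+\overline\mu_t-\underline\mu_t=0\qquad\text{for all }t.\tag{L}$$

Let $\hat k$ and $\hat J(b)$ be the values of (1) and (3) when every maximum flow is replaced by $w_b$. With $\hat\Delta_t=c(\hat k)-c(t)$,

$$\hat J(b)=\mathrm{opt}^0-\sum_t\Big[w_b|\hat\Delta_t|+(\tilde g_{b,t}-d_{b,t})\hat\Delta_t^++d_{b,t}\hat\Delta_t^-\Big].$$

The topology enters $\hat k$ and $\hat J(b)$ only through $w_b$.

**Theorem 2.** *Under Assumptions 1–5, $J(b)\ge\hat J(b)$, with equality if and only if (L) holds. In that case,*

$$F^{\rm in}_{b,t}=w_b\quad\text{for }t<\hat k,\qquad F^{\rm out}_{b,t}=w_b\quad\text{for }t>\hat k.\tag{6}$$

The proof uses the standard network-flow relaxation, which drops Kirchhoff's voltage law (see, e.g., [8]). Theorem 1 solves this relaxation, and (L) is its stationarity condition in the line flows. The nodal prices never have to be determined.

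Theorem 5 of [1] asserts more than (6): under the same hypotheses, both maximum flows should equal $w_b$ in every period. That assertion is false, as Appendix D shows. The cost formula drawn from it remains correct by Theorem 2. The stronger assertion does hold in the following cases.

**Corollary 1.** *Under Assumptions 1–5, $F^{\rm in}_{b,t}=F^{\rm out}_{b,t}=w_b$ for all $t$ if either of the following holds:*

1. *$G$ is a tree, or all line capacities are equal.*
2. *(L) holds, $T\ge2$, and $\min\{d_{i,t},\tilde g_{i,t}-d_{i,t}\}\ge w_i$ for all $i\ne b$ and all $t$.*

### B. Tree-topology Power Grid

We now drop Assumptions 4 and 5 and let $G$ be a tree rooted at $b$. For $j\in\mathcal N(b)$, let $\mathcal T_b^j$ be the subtree rooted at $j$. Its spare generation in period $t$ is

$$s_{j,t}=\sum_{i\in\mathcal T_b^j}(\tilde g_{i,t}-d_{i,t})>0.$$

**Theorem 3** (Theorem 7 of [1]). *Suppose Assumptions 1–3 hold and $G$ is a tree whose lines all have capacity $f_0$. Then*

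$$F^{\rm out}_{b,t}=|\mathcal N(b)|f_0,\qquad F^{\rm in}_{b,t}=\sum_{j\in\mathcal N(b)}\min\{s_{j,t},f_0\}.$$

*With $k$ from (1) and $\Delta_t=c(k)-c(t)$,*

$$J(b)=\mathrm{opt}^0+\sum_t\Big[d_{b,t}\Delta_t-\tilde g_{b,t}\Delta_t^+-|\mathcal N(b)|f_0|\Delta_t|+\sum_{j\in\mathcal N(b)}(f_0-s_{j,t})^+\Delta_t^+\Big].$$

The last term is the saving lost when a subtree cannot fill its line to the battery.

## IV. Conclusion

For one unlimited battery with homogeneous linear costs and self-sufficient buses, the grid affects dispatch through one interval per period. After a shift of all prices, the optimal profile, the adjustment period and the cost can be read from the signs in (4).

The argument applies to any compact convex set of flows containing zero, so it also solves the network-flow relaxation. Under Assumptions 1–5, the locality condition of [1] says exactly that this relaxation has the same value as the DC problem. With several batteries the intervals become higher-dimensional sets, and our argument does not give a closed form.

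## Appendix

### A. Proof of Theorem 2

Let (R) be problem (P) with $Y_{\rm dc}$ replaced by the larger set $Y_{\rm box}=\{y:-f\le y\le f\}$.

*The value of (R).* The balance equations give $q=-(K'y)_b$, so $|q|\le w_b$ in both (P) and (R). Consider the two *star flows*, which saturate every line at $b$, all inward or all outward, and leave the other lines idle. They are realized by $g_j=d_{j,t}\pm f_{bj}$ at each neighbor $j$, by $g_i=d_{i,t}$ at all other buses, and by $u=\mp w_b$. In (R), Assumption 4 makes the inward flow feasible and Assumption 3 makes the outward flow feasible. Both maximum flows of (R) therefore equal $w_b$. By Theorem 1, (R) has value $\hat J(b)$, and hence $J(b)\ge\hat J(b)$.

*The case of equality.* We use the standard fact that a feasible point of a linear program is optimal if and only if it admits KKT multipliers [9, Ch. 5]. Since $A=K$, the Lagrangian of (R) is (5) with $A\theta_t$ replaced by $y_t$ and $B\theta_t$ by $A'y_t$. At a point with $y_t=A\theta_t$, the two KKT systems differ in one condition only. Stationarity in $y_t$ for (R) is the equation in (L), whereas stationarity in $\theta_t$ for (P) is that equation multiplied by $A'$.

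If (L) holds, a feasible point of (P) thus satisfies the KKT system of (R), and the two values agree. Conversely, suppose the values agree. An optimal solution of (P) is then optimal for (R). Its multipliers for (R) satisfy the equation in (L), and hence also the KKT system of (P).

*The maximum flows.* When the values agree, apply Theorem 1 for (R) to an optimal solution of (P). It gives $u_t=-(w_b+\tilde g_{b,t}-d_{b,t})$ for $t<\hat k$, and $u_t=w_b+d_{b,t}$ for $t>\hat k$. By Lemma 1 for (P), the maximum flows in (6) are at least $w_b$. The bound $|q|\le w_b$ gives equality. ∎

### B. Proof of Corollary 1

For part 1, it suffices to show that the star flows lie in $Y_{\rm dc}$. On a tree, any line flows are realized by assigning angles outward from the root, so $Y_{\rm dc}=Y_{\rm box}$. If all capacities equal $f_0$, the angles $\theta=\mp f_0e_b$ realize the star flows.

For part 2, apply (6) in any period other than $\hat k$. This gives $y\in Y_{\rm dc}$ with $|(K'y)_b|=w_b$. Also $-y\in Y_{\rm dc}$, and $|(K'y)_i|\le w_i$ for every $i$. In any period, the generation $g_i=d_{i,t}\pm(K'y)_i$ for $i\ne b$ is therefore within its limits. Taking $g_b=d_{b,t}$ and $u=\pm(K'y)_b$ makes both $y$ and $-y$ feasible, so both maximum flows equal $w_b$. ∎

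### C. Proof of Theorem 3

Assigning angles outward from the root gives $Y_{\rm dc}=Y_{\rm box}$ for any positive admittances. The outward star flow needs only Assumption 3, so $F^{\rm out}_{b,t}=w_b=|\mathcal N(b)|f_0$.

The flow from $j$ to $b$ is the net generation of $\mathcal T_b^j$, so it is at most $\min\{s_{j,t},f_0\}$. To attain this bound, put $\rho_j=\min\{1,f_0/s_{j,t}\}$. Let each bus $i\in\mathcal T_b^j$ generate $d_{i,t}+\rho_j(\tilde g_{i,t}-d_{i,t})$ and send its surplus along the path to $b$, where the battery absorbs it. These surpluses are nonnegative and total $\min\{s_{j,t},f_0\}$, so no line is overloaded. Different subtrees use different lines. Hence

$$F^{\rm in}_{b,t}=\sum_{j\in\mathcal N(b)}\min\{s_{j,t},f_0\}=|\mathcal N(b)|f_0-\sum_{j\in\mathcal N(b)}(f_0-s_{j,t})^+.$$

Substitute both flows into (3), and use $x^+-x^-=x$ and $x^++x^-=|x|$. ∎

### D. A Counterexample to the All-periods Assertion

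Take a triangle with buses $(b,1,2)$, unit admittances, and capacities $f_{b1}=2$ and $f_{b2}=f_{12}=1$. Let $T=2$, $c(1)=1$ and $c(2)=2$. In both periods, let $d_t=(4,4,4)$ and $\tilde g_t=(12,6,6)$. Assumptions 1–5 hold, and $w_b=3$.

For (R), we have $a_1=11$ and $h_2=7$. Thus $\hat k=1$ and the optimal profile is $(-7,7)$. This profile is feasible for (P):

| Period | $\theta$ | $B\theta$ | $g$ | $u$ |
|---|---|---|---|---|
| 1 | $(0,0,0)$ | $(0,0,0)$ | $(11,4,4)$ | $-7$ |
| 2 | $(0,-2,-1)$ | $(3,-3,0)$ | $(0,1,4)$ | $7$ |

Hence $J(b)=\hat J(b)$, and (L) holds by Theorem 2.

An inflow of $3$ would saturate both lines into $b$, forcing $\theta=(0,2,1)$ up to an additive constant. Bus 1 would then inject $3$ and generate $7$, above its capacity of $6$. Therefore $F^{\rm in}_{b,t}<w_b$ in both periods, although all hypotheses of [1, Theorem 5] hold.
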